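# Kernel Mean Embeddings Are Optimal Summaries for Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In personalized federated learning, a target agent can reduce its error by minimizing a weighted sum of the empirical risks of all agents. The weights must be learned from short summaries of the other datasets. Fermanian, Le Bars and Bellet (2026) use kernel mean embeddings as summaries, assuming that the losses lie in a reproducing kernel Hilbert space (RKHS). We determine what *any* summary can achieve, for *any* class of bounded losses. Suppose that $B$ agents hold $n$ samples each and send $b$ bits each, and that $m$ unknown agents share the target's distribution, with $\log^2B\lesssim b\le m\le B/2$. For large $n$, and up to factors polylogarithmic in $B$, the optimal generalization error is
$$n^{-1/2}\min\{W,\ 1+\gamma/\sqrt b\}.$$
Here $W/\sqrt n$ is the error of local training, and $\gamma$ is the smallest radius of an RKHS ball containing the losses, over all kernels bounded by one. Random projections of a kernel mean embedding attain this rate. If no RKHS ball contains the losses and $W\gg\sqrt{\log B}$, then no bounded amount of communication, even interactive, beats local training by more than a constant factor.

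## 1 Introduction

An institution with little data can often learn a better model with the help of institutions that resemble it. It must first find them without seeing their records. In Personalized Federated Learning (PFL), this step produces collaboration weights, which are then handed to a federated optimizer.

Fermanian, Le Bars and Bellet (2026), henceforth FLB, proposed a one-shot solution. Each agent publishes a random Fourier approximation of its Kernel Mean Embedding (KME), and the target computes weights from these summaries. When the losses lie in an RKHS ball, the weights come with a bound on the generalization error.

Their work raises three questions.

1. Is the RKHS assumption needed, or could other summaries handle general losses?
2. Which kernel should be used?
3. What is the true trade-off between communication and accuracy? Their bound needs about $n^2\log B$ features per agent to certify even the rate of local training.

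We show that one number, the kernel complexity $\gamma$ of the loss class, answers all three. More precisely:

- We determine the trade-off for every class of bounded losses, up to factors polylogarithmic in the number of agents (Theorem 4.1). These factors do not depend on the class or the data domain.
- We prove a finite-sample lower bound against all summaries, including nonlinear ones that differ between agents (Theorem 4.2). It shows that the RKHS assumption is necessary for collaboration with bounded communication (Corollary 4.3).
- We give a matching protocol based on Gaussian projections of KMEs, whose message length does not depend on $n$ (Theorem 5.1). The optimal kernel is the one that attains $\gamma$.

## 2 Preliminaries

**Notations.** We write $\mathcal S_B$ for the simplex of $\mathbb R^B$, $|\cdot|$ for Hilbert norms and $\|\cdot\|$ for operator norms. The letters $c,C$ denote positive absolute constants that may change from line to line, and $B_0$ is a large absolute constant.

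### 2.1 Setting and Objective

Agent $k\in\{1,\dots,B\}$ holds $n$ i.i.d. samples from a distribution $P_k$ on $\mathcal Z$, independently of the other agents. Agent 1 is the target. For convenience, $n$ is a multiple of 4.

The losses $\ell_\theta:\mathcal Z\to[0,1]$ are measurable and indexed by a countable set $\Theta$. To fix the scale, we assume that some $\ell_\theta$ takes two values at least $1/2$ apart. Let $\mathcal R_k$ and $\widehat{\mathcal R}_k$ be the risk and the empirical risk of agent $k$. As in FLB, we assess weights $\omega\in\mathcal S_B$ by the generalization error
$$\mathrm{err}(\omega)=\sup_{\theta}\Big|\sum_{k}\omega_k\widehat{\mathcal R}_k(\theta)-\mathcal R_1(\theta)\Big|.$$
A minimizer of the weighted risk has excess risk at most $2\,\mathrm{err}(\omega)$. This remains true when any penalty or constraint on $\theta$ is added to the problem.

In a **$b$-bit protocol**, each agent $k\ge2$ sends the target $b$ bits, computed from its data and from shared and private randomness. The target computes $\widehat\omega$ from these messages and its own data. The protocol may depend arbitrarily on the losses and on all size parameters.

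Let $\mathcal E_n(b,m)$ be the infimum of the $\varepsilon$ for which some $b$-bit protocol ensures
$$\mathbb P(\mathrm{err}(\widehat\omega)>\varepsilon)\le 1/B$$
whenever at least $m$ indices $k$ satisfy $P_k=P_1$. The other distributions are arbitrary.

### 2.2 RKHS, KME and Kernel Complexity

We consider measurable kernels $\kappa$ with $\kappa(z,z)\le1$, separable RKHS $\mathcal H$ and feature map $\phi$. The KME of $P_k$ is $\mu_k=\mathbb E_{P_k}\phi(Z)$, its empirical version is $\widehat\mu_k$, and $\Sigma_k$ is the covariance operator of $\phi(Z)$. The following is Assumption 4.1 of FLB, with its radius made explicit.

**Assumption 2.1.** For every $\theta$, $\ell_\theta=c_\theta+h_\theta$ with $c_\theta\in\mathbb R$, $h_\theta\in\mathcal H$ and $|h_\theta|\le R$.

The **kernel complexity** $\gamma\in(0,\infty]$ is the infimum of the $R$ for which some kernel satisfies this assumption. It is equivalent to the factorization norm $\gamma_2$ of the matrix $(\ell_\theta(z))$. Indeed $|c_\theta|\le1+R$, so $\gamma\le\gamma_2\le2\gamma+1$.

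### 2.3 Local Complexities

For any distribution $P$, let $\sigma(P)^2=\sup_\theta\mathrm{Var}_P(\ell_\theta)$. Let $W_n(P)$ be $\sqrt n$ times the expected error of local training, that is, of $\omega=(1,0,\dots,0)$ when $P_1=P$.

For finitely supported $P$, let $E_P$ be the Euclidean space of centered functions in $L^2(P)$. Put
$$f_\theta=\ell_\theta-\mathbb E_P\ell_\theta,\qquad \|x\|_\Theta=\sup_\theta|\langle f_\theta,x\rangle|.$$
With $g$ a standard Gaussian vector of $E_P$, define
$$W(P)=\mathbb E\|g\|_\Theta,\qquad \gamma(P)^2=\min\{\operatorname{tr}K:\ K\succeq0,\ \langle x,Kx\rangle\ge\|x\|_\Theta^2\ \ \forall x\in E_P\}.$$
The **Gaussian complexity** of the class is $W=\sup_PW(P)$, the supremum being over finitely supported $P$.

**Lemma 2.2.**

(a) $\gamma=\sup_P\gamma(P)$. If $\gamma<\infty$, some kernel satisfies Assumption 2.1 with $R=\gamma$.

(b) $W_n(P)\le C(W+1)$ for every $P$, and $W_n(P)\to W(P)$ for finitely supported $P$.

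(c) If $P\ge Q/3$ are finitely supported, each of $\sigma(P),W(P),\gamma(P)$ is at least $1/\sqrt3$ times its value at $Q$.

## 3 Related Work

**Personalized learning and multiple mean estimation.** The closest work is FLB, which builds on the multi-task averaging of Marienwald et al. (2021) and Blanchard et al. (2024). We take from it the problem, the error criterion and the use of KMEs. It contains no communication lower bound. Adaptation to unknown task similarity is studied without communication constraints by Duan and Wang (2023), Chakraborty and Maity (2026), and Hanneke and Xu (2026).

**Inference under communication constraints.** Trade-offs are known for particular testing problems, such as closeness in total variation (Andoni et al., 2019) and Gaussian signal detection (Szabó et al., 2023). Gopalan et al. (2025) give protocols and spectral lower bounds for estimating one expectation under a product of two distributions. Our Lemma A.2 is a per-message form of the Fisher information bound of Barnes et al. (2020). Average information bounds are not enough here, because the target can put all its weight on a few agents with unusually informative messages.

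**Factorization norms.** The norm $\gamma_2$ and its dual are classical tools in communication complexity (Linial and Shraibman, 2009). Lemmas 2.2(a) and A.1 are versions of this duality. Edmonds et al. (2020) show that factorization norms govern the private release of linear queries, and also build hard instances from a dual solution. Corollary 4.3 is a statistical counterpart of the equivalence between sketching and embedding of norms (Andoni et al., 2018). Schölpple and Steinwart (2024) study which function spaces embed in an RKHS. To our knowledge, the communication needed to learn collaboration weights has not been characterized before.

**Algorithmic ingredients.** Our protocol combines dataset sketching (Gribonval et al., 2020), modulo quantization (Davies et al., 2021) and covariance-regularized kernel statistics (Harchaoui et al., 2008). Its decoder builds a list and verifies it on trusted data, as in Charikar et al. (2017). The list is obtained by adapting the mixing of past posteriors of Bousquet and Warmuth (2002).

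## 4 Personalized Learning as a Communication Problem

All proofs are given in Appendix A.

### 4.1 The Optimal Trade-off

**Theorem 4.1.** For any loss class, let $\Psi(b)=\min\{W,\,1+\gamma/\sqrt b\}$. If $B\ge B_0$ and $C\log^2B\le b\le m\le B/2$, then
$$\frac{c\,\Psi(b)}{\log^{5/2}B}\le\liminf_{n\to\infty}\sqrt n\,\mathcal E_n(b,m)\le\limsup_{n\to\infty}\sqrt n\,\mathcal E_n(b,m)\le C\,\Psi(b)\log B .$$
The upper bound is attained by local training or by Algorithm 1 below.

**Discussion.** The definition of $\mathcal E_n$ mentions no kernel, yet its value is set by the best one. Up to logarithms, and given enough similar agents, there are three regimes.

- Below $(\gamma/W)^2$ bits, collaboration does not help.
- Between $(\gamma/W)^2$ and $\gamma^2$ bits, the error is $\gamma/\sqrt{nb}$.
- Beyond $\gamma^2$ bits, the error is $1/\sqrt n$, as if the class contained a single loss.

### 4.2 Lower Bound for All Protocols

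The lower bound holds in finite samples, near any finitely supported distribution, and for every $b$.

**Theorem 4.2.** Let $P$ be supported on $N\ge2$ points, each of mass at least $p$. Let $B\ge B_0$, $L=b+4\log B$ and $n\ge C(N+L)^2/p$. For every $b$-bit protocol there are $P_1,\dots,P_B$, with densities in $[1/2,3/2]$ with respect to $P$ and with at least half of them equal to $P_1$, such that with probability at least $c$,
$$\sqrt n\,\mathrm{err}(\widehat\omega)\ge\max\Big\{c\,\sigma(P),\ \ c\min\Big(W_n(P),\frac{\gamma(P)}{\sqrt L\log^2B}\Big)-C\sigma(P)\sqrt{\log B}\Big\}.$$

The proof plants decoy agents, shifted in directions that change the risk a lot but are hard to summarize. The main step shows that, with high probability, *none* of the messages certifies that its sender is not a decoy.

Now define $\mathcal E_n^{\rm int}(T,m)$ like $\mathcal E_n$, for interactive protocols in which all agents, including the target, write at most $T$ bits in total on a public blackboard.

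**Corollary 4.3 (The RKHS assumption is necessary).** Suppose that no kernel satisfies Assumption 2.1 with finite $R$. For all $B\ge B_0$, $m\le B/2$ and $T<\infty$,
$$\liminf_{n\to\infty}\sqrt n\,\mathcal E^{\rm int}_n(T,m)\ge cW-C\sqrt{\log B}.$$

**Example 4.4 (Tabular models).** Take all $\{0,1\}$-valued losses on $N$ points. The kernel $\mathbf 1\{z=z'\}$ and the uniform distribution give $c\sqrt N\le W\le\gamma\le\sqrt N$. So $b$ bits multiply the effective sample size by $\min(b,N)$, up to logarithms.

**Example 4.5 (Parities).** Take the parity functions on $\{0,1\}^j$, with $P$ uniform. The nonzero $f_\theta$ are orthogonal with norm $1/2$, so $\gamma(P)^2\ge(2^j-1)/4$, while $W_n(P)\le C\sqrt j$. If $n\ge C8^j$ and $L\le2^j/(j\log^4B)$, Theorem 4.2 gives
$$\sqrt n\,\mathrm{err}(\widehat\omega)\ge cW_n(P)-C\sqrt{\log B}.$$
A model takes $j$ bits to describe, but a useful summary takes exponentially many.

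**Example 4.6 (Linear classification).** For the 0–1 loss of halfspaces in $\mathbb R^d$, standard VC bounds give $W\asymp\sqrt d$. The loss matrix contains every $N\times N$ triangular matrix of ones, whose $\gamma_2$ norm is of order $\log N$ (Kwapień and Pełczyński, 1970). Hence $\gamma=\infty$. For $d\ge C\log B$, no summary of bounded length improves on the local rate $\sqrt{d/n}$.

## 5 Federated Algorithm

### 5.1 Gaussian Projections of KMEs

The agents share a matrix $G$ with i.i.d. $\mathcal N(0,1)$ entries, $D$ rows, and columns indexed by an orthonormal basis of $\mathcal H$. Almost surely, $G$ acts on any fixed vector or Hilbert–Schmidt operator, and $\psi=G\phi$ is well defined in each $L^2(P_k)$. The agents also share a uniformly random checksum $\chi$ from the grid $D^{-1/2}\mathbb Z^D$ to $\{0,1\}^D$. The absolute constants $C_1$ and $\eta$ are fixed in the proof.

**Algorithm 1 (Weights from projected KMEs).**

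1. **Encoding.** Let $Y_k=\sqrt n\,G\widehat\mu_k$. Agent $k\ge2$ rounds $Y_k$ to the nearest grid point $\widetilde Y_k$. It sends $\sqrt D\,\widetilde Y_k \bmod D^2$ and $\chi(\widetilde Y_k)$.
2. **Whitening.** The target splits its data into halves with empirical KMEs $\widehat\mu',\widehat\mu''$, and sets $Y'=\sqrt nG\widehat\mu'$ and $Y''=\sqrt nG\widehat\mu''$. Let $\widehat M$ be the average of $\frac12(\psi(Z)-\psi(Z'))(\psi(Z)-\psi(Z'))^\top$ over $n/4$ disjoint pairs from the first half. Set $A=(\widehat M+I)^{-1/2}$ and $U_1=AY_1$.
3. **Decoding.** For $k\ge2$, let $y$ be the grid point closest to $Y'$ with the received residues. *Accept* $k$ if $\chi(y)$ matches and $|A(y-Y')|\le C_1\sqrt D$, and then set $U_k=Ay$. If fewer than two agents are accepted, return $(1,0,\dots,0)$.
4. **Candidates.** For $k=2,\dots,B$, form the measure
$$\pi_k=\sum_SB^{-|S|}\delta_{\bar U_S}+\frac1B\sum_{2\le j<k}\pi_j^+ .$$
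Here $S$ ranges over the nonempty sets of accepted agents with indices below $k$, and $\bar U_S$ is the mean of $(U_j)_{j\in S}$. If $k$ is accepted and $\pi_k\ne0$, let $\pi_k^+$ be the probability measure proportional to $e^{-\eta|U_k-t|^2}\pi_k(dt)$, and let $t_k$ be its mean. Otherwise set $\pi_k^+=0$.
5. **Weights.** Let $\widehat t$ be the candidate $t_k$ closest to $AY''$. Return a minimizer of $|\sum_k\omega_kU_k-\widehat t|$ among the $\omega\in\mathcal S_B$ supported on the target and the accepted agents.

**Theorem 5.1.** Let Assumption 2.1 hold, let $B\ge 2$ and $\alpha\in(0,1/2]$, and put $u=\log(B/\alpha)$. Suppose that $D\ge C_0u$ and $n\ge C_0D^2u$, for a large absolute constant $C_0$. Algorithm 1 uses at most $3D\log_2D$ bits per agent. Let $V\ni1$ be any set of agents with $\Sigma_k\preceq2\Sigma_1+I/D$ for all $k\in V$, and let $\Delta_V=\max_{k\in V}|\mu_k-\mu_1|$. With probability at least $1-\alpha$,
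$$\mathrm{err}(\widehat\omega)\le C\big(R+\sigma(P_1)\sqrt D\big)\Big(\Delta_V+\frac1{\sqrt{n|V|}}+\sqrt{\frac{u}{nD}}\Big).$$

**Discussion.** The algorithm knows neither $V$ nor $\Delta_V$. The covariance condition holds if $P_k=P_1$ or if $\|\Sigma_k\|\le1/D$. Since $\sigma(P_1)^2\le R^2\|\Sigma_1\|$, the first factor is at most $2R$ whenever $D$ is at most the effective dimension $\operatorname{tr}\Sigma_1/\|\Sigma_1\|$.

In that range, the cost of summarizing is $R\sqrt{u/(nD)}$. The corresponding term in Theorem 5.2 of FLB is $R(\log B/D)^{1/4}$, which does not decrease with $n$. Their theorem is more general in other respects: it allows unequal sample sizes, needs no covariance condition, and has a sharper leading term.

**Remark 5.2 (Polynomial-time decoding).** Step 4 takes time exponential in $B$. One may replace Steps 4 and 5 by a single quadratic program, minimizing $|\sum_k\omega_kU_k-AY''|$ over weights on the accepted agents. Theorem 5.1 then holds with $(u/D)^{1/4}/\sqrt n$ in place of $\sqrt{u/(nD)}$.

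### 5.2 Choice of Kernel

For worst-case performance, Theorem 4.1 says that the kernel should minimize $R$. The same kernel serves every budget $b$, and it need not be universal. On a finite domain it is found, up to scaling, by a semidefinite program: minimize $\max_zK_{zz}$ over $K\succeq0$, subject to
$$a^\top Ka\ge\Big(\sum_za_z\ell_\theta(z)\Big)^2\quad\text{for all }\theta\text{ and all }a\text{ with }\textstyle\sum_za_z=0 .$$

## 6 Conclusion

The communication needed to learn collaboration weights is governed by the best RKHS representation of the loss. Projected KMEs are near-optimal among all summaries. When no such representation exists, weights learned with bounded communication cannot substantially beat local training.

The result has limits. The lower bound concerns the generalization error of mixture weights, and the excess risk of one particular problem can be smaller. The characterization is for large $n$ and for $m\ge b$, and it leaves a gap of $\log^{7/2}B$. Our optimal decoder is not computationally efficient. The trade-off for small samples, for few similar agents, and for interactive protocols with finite $\gamma$ remains open.

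## A Proofs

### A.1 Proof of Lemma 2.2

**(a)** Given a kernel with radius $R$, let $Tx=\mathbb E_P[x(Z)\phi(Z)]$ for $x\in E_P$. Then $\langle f_\theta,x\rangle=\langle h_\theta,Tx\rangle$. So $K=R^2T^*T$ is feasible, and its trace is at most $R^2$. This proves $\gamma(P)\le\gamma$.

Conversely, suppose that $\gamma_*=\sup_P\gamma(P)$ is finite. Call a positive semidefinite kernel $k$ *dominating* if
$$\Big(\sum_ia_i\ell_\theta(z_i)\Big)^2\le\sum_{i,j}a_ia_jk(z_i,z_j)$$
for all $\theta$ and all finite families with $\sum_i a_i=0$.

Let $P$ have finite support $S$, and let $K$ attain $\gamma(P)$. The vectors $x_z=\mathbf 1_{\{z\}}/P(z)-1$ satisfy $\langle x_z,y\rangle=y(z)$ for $y\in E_P$. Hence $k(z,z')=\langle x_z,Kx_{z'}\rangle$ is dominating on $S$, and $\mathbb E_Pk(Z,Z)=\operatorname{tr}K\le\gamma_*^2$.

The dominating kernels on $S$ form a convex set, so the minimax theorem gives $\inf_k\max_{z\in S}k(z,z)\le\gamma_*^2$. (A law without full support in $S$ is handled by mixing in a vanishing amount of the uniform law.) By Tychonoff's theorem, there is a dominating kernel on all of $\mathcal Z$ with diagonal at most $\gamma_*^2$.

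The Riesz theorem then gives $h_\theta$ of norm at most 1 such that $\ell_\theta-\langle h_\theta,\phi(\cdot)\rangle$ is constant. Projecting $\phi$ onto the closed span of the $h_\theta$ makes the space separable and the kernel measurable. Rescaling gives $R=\gamma_*$.

**(b)** Let $\widehat P$ be the empirical distribution. Symmetrization and comparison with Gaussian multipliers give
$$W_n(P)\le C\,\mathbb E\sup_\theta\Big|n^{-1/2}\sum_ig_i\ell_\theta(Z_i)\Big|\le C\big(\mathbb EW(\widehat P)+1\big).$$
The limit follows from the central limit theorem in $E_P$, since second moments are bounded.

**(c)** The map $Jx=x\,dQ/dP$ from $E_Q$ to $E_P$ preserves $\|\cdot\|_\Theta$ and has norm at most $\sqrt3$. The claim for $\sigma$ follows from $\sigma(P)=\sup_{|x|\le1}\|x\|_\Theta$. The claim for $W$ follows from $JJ^*\preceq3I$ and Jensen's inequality. Finally, if $K$ is feasible for $P$, then $J^*KJ$ is feasible for $Q$ and has trace at most $3\operatorname{tr}K$. ∎

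### A.2 Proof of Theorem 4.2

Write $E=E_P$ and $\sigma=\sigma(P)$. We may assume $\sigma>0$, and then $\gamma(P)>0$.

For $x$ in the ball $\mathbb B=\{x\in E:|x|\le\sqrt{np}/2\}$, let $P_x=(1+x/\sqrt n)P$. Since $|x(z)|\le|x|/\sqrt p$, this density lies in $[1/2,3/2]$. For $x\notin\mathbb B$, define $P_x$ by first projecting $x$ onto $\mathbb B$.

**Lemma A.1 (Hidden directions).** For $\tau\in(0,1]$ there is a finitely supported law $\nu$ on $E$ such that $y\sim\nu$ satisfies
$$\|y\|_\Theta=\tau\gamma(P)/2,\qquad|y|\le\sqrt N,\qquad\mathbb E\,yy^\top\preceq\tau^2I.$$

*Proof.* Suppose that the convex hull of $\{yy^\top:\|y\|_\Theta=1\}$ misses the open convex set $\{M:M\prec2I/\gamma(P)^2\}$. A separating matrix $K$ must be positive semidefinite. Normalized to trace 1, it satisfies $\langle y,Ky\rangle\ge2/\gamma(P)^2$ whenever $\|y\|_\Theta=1$. Then $\gamma(P)^2K/2$ is feasible with trace $\gamma(P)^2/2$, a contradiction.

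So some finitely supported law on $\{\|y\|_\Theta=1\}$ has $\mathbb Eyy^\top\preceq2I/\gamma(P)^2$. Condition it on $|y|^2\le4N/\gamma(P)^2$, which has probability at least $1/2$, and multiply by $\tau\gamma(P)/2$. ∎

**Lemma A.2 (Messages vary slowly).** Let $q(x)=\mathbb E_{P_x^{\otimes n}}\varphi$ with $0\le\varphi\le1$. Then $\log(q+e^{-L})$ is $\lambda$-Lipschitz on $E$, where $\lambda=3\sqrt L$.

*Proof.* The projection is 1-Lipschitz, so it suffices to work on $\mathbb B$. For a unit vector $v$, we have $\partial_vq=\mathbb E[\varphi S]$ with
$$S=n^{-1/2}\sum_{i=1}^n\frac{v(Z_i)}{1+x(Z_i)/\sqrt n}.$$
Under $P_x$ the fractions are centered, have variance at most 2, and are bounded by $2/\sqrt p$. We use $np\ge4L$ and the inequality $e^t\le1+t+t^2$ for $|t|\le1$. They give $\mathbb Ee^{\pm\sqrt LS}\le e^{2L}$. Therefore
$$|\partial_vq|\le\lambda q+\mathbb E(|S|-\lambda)_+\le\lambda q+2L^{-1/2}e^{-L}\le\lambda(q+e^{-L}).\qquad∎$$

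**Lemma A.3 (Random shifts).** Let $w$ be a probability density on $E$ whose logarithm is $\Lambda$-Lipschitz, and let $h$ be $\lambda$-Lipschitz. If $X\sim w$ and $y\sim\nu$ are independent, then
$$\mathbb P(|h(X+y)-h(X)|\ge2)\le\tau(\Lambda+2\lambda).$$

*Proof.* Put $F(x,t)=w(x)(1-|h(x)-t|)_+$. Then $\int F\,dt=w(x)$ and $\iint|\nabla_xF|\le\Lambda+2\lambda$.

If $|h(x+y)-h(x)|\ge2$, the functions $F(x+y,\cdot)$ and $F(x,\cdot)$ are nowhere both positive, so their $L^1$ distance is at least $w(x)$. The probability is therefore at most
$$\mathbb E_y\iint|F(x+y,t)-F(x,t)|\le\mathbb E_y\iint|\langle\nabla_xF,y\rangle|\le\tau\iint|\nabla_xF|.\qquad∎$$

The bound does not involve $|y|$, which can be large. Applying it to a *tilted* density turns it into a tail bound.

Fix $\tau=c_0/(\sqrt L\log B)$ with $c_0$ a small absolute constant, and $s=\lceil15000\log B\rceil$. Let $X$ have density $\pi(x)\propto e^{-|x|}$, and let $y_1,\dots,y_s\sim\nu$, all independent.

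**Lemma A.4 (No certificates).** Consider an encoder that sends message $j\in\{1,\dots,2^b\}$ with probability $q_j(x)$ under $P_x^{\otimes n}$. Let $\bar q_j=s^{-1}\sum_iq_j(X+y_i)$, and call $j$ *revealing* if $\bar q_j<q_j(X)/200$. Then
$$\mathbb E\sum_{j\text{ revealing}}q_j(X)\le CB^{-3}.$$

*Proof.* Let $\tilde q_j=q_j+e^{-L}$, so that $\sum_j\tilde q_j\le2$. Define
$$a_j(x)=\mathbb E_y\min\{1,\tilde q_j(x+y)/\tilde q_j(x)\}.$$
This function is bounded away from zero, and $\log a_j$ is $2\lambda$-Lipschitz by Lemma A.2.

Let $r=3\log B$, and consider the density $w=\pi\tilde q_ja_j^{-r}/Z_j$, where $Z_j$ is its normalizing constant. Its logarithm is $(1+\lambda+2r\lambda)$-Lipschitz. Apply Lemma A.3 with $h=\log\tilde q_j$. For small $c_0$, the probability there is at most $1/4$.

By Markov's inequality, a set of points $x$ of $w$-measure at least $1/2$ satisfies $\nu\{y:|h(x+y)-h(x)|<2\}\ge1/2$. On this set, $a_j\ge a_0:=e^{-2}/2$. Hence $Z_j\le2a_0^{-r}\int\pi\tilde q_j$, and
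$$\int\pi\tilde q_j\mathbf 1\{a_j<a_0/e\}\le(a_0/e)^rZ_j\le2B^{-3}\int\pi\tilde q_j .$$

Draw $J$ from $(q_j(X))_j$, independently of the $y_i$. We exclude three events.

- Summing the last display over $j$, and using $a_0/e>1/50$, gives $\mathbb P(a_J(X)<1/50)\le4B^{-3}$.
- We have $\mathbb P(q_J(X)<200e^{-L})\le200\cdot2^be^{-L}\le200B^{-4}$.
- Given $(X,J)$ with $a_J(X)\ge1/50$, the average of the $s$ variables $\min\{1,\tilde q_J(X+y_i)/\tilde q_J(X)\}$ is below $1/100$ with probability at most $B^{-3}$, by Hoeffding's inequality.

Outside these events, $\bar q_J\ge q_J(X)/100-e^{-L}\ge q_J(X)/200$, so $J$ is not revealing. ∎

**The random instance.** Set $y_0=0$ and $T_1=0$. For $k\ge2$, draw independent types $T_k$, equal to $0$ with probability $3/4$ and otherwise uniform on $\{1,\dots,s\}$. Agent $k$ receives the distribution $P_k=P_{X+y_{T_k}}$. Agents with $T_k\neq0$ are the decoys.

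**The decoys receive weight.** Let $\mathcal F$ be generated by $X$, the $y_i$, the shared randomness, the target's data and randomness, and all messages. The weights $\widehat\omega$ are $\mathcal F$-measurable.

Apply Lemma A.4 to each encoder, conditionally on the shared randomness. A revealing message $j$ is sent with probability $\frac34q_j(X)+\frac14\bar q_j\le q_j(X)$. So with probability at least $1-CB^{-2}$, no agent sends a revealing message. On this event, if agent $k\ge2$ sent $j$, Bayes' rule gives
$$\mathbb P(T_k\ne0\mid\mathcal F)=\frac{\bar q_j}{3q_j(X)+\bar q_j}\ge\frac1{601}.$$
The decoy weight $\Omega=\sum_{k:T_k\ne0}\widehat\omega_k$ lies in $[0,1-\widehat\omega_1]$ and has conditional mean at least $(1-\widehat\omega_1)/601$. It follows that, for $B\ge B_0$,
$$\mathbb P\big(\Omega\ge(1-\widehat\omega_1)/1202\big)\ge1/1300.\tag{1}$$

**The local error.** Let $\xi_k(f)=\sqrt n(\widehat P_k-P_k)f$ and $H=\sup_\theta|\xi_1(f_\theta)|$. We claim that
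$$\mathbb E[H\mid X]\ge W_n(P)/8-\sigma,\qquad\mathrm{Var}(H\mid X)\le7\sigma^2.\tag{2}$$

Let $\mathrm{Rad}(Q)=n^{-1/2}\mathbb E\sup_\theta|\sum_i\epsilon_if_\theta(Z_i)|$, with $Z_i\sim Q$ and Rademacher signs $\epsilon_i$. Symmetrization gives $W_n(P)\le2\mathrm{Rad}(P)$.

Since $P_1\ge P/2$, each sample from $P_1$ can be taken to come from $P$ when a fair coin shows heads. Apply Jensen's inequality over the signs of the other samples, and then over the coins. This gives $\mathrm{Rad}(P)\le2\mathrm{Rad}(P_1)$.

Desymmetrization and $|\mathbb E_{P_1}f_\theta|\le\sigma$ give $\mathrm{Rad}(P_1)\le2\mathbb E[H\mid X]+\sigma$. This proves the first claim.

For the second, the Efron–Stein inequality bounds the variance by
$$2\mathbb E\sup_\theta\widehat P_1f_\theta^2+2\sup_\theta P_1f_\theta^2\le2\sigma^2\,\mathbb E\max_z\frac{\widehat P_1(z)}{P(z)}+3\sigma^2 .$$
The last expectation is at most $3/2+(3N/(2np))^{1/2}\le2$.

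**Two witnesses.** Let $\rho=\tau\gamma(P)/2$. For $i\ge1$, choose $f_i\in\{\pm f_\theta\}$, as a function of $y_i$, with $\langle f_i,y_i\rangle\ge\rho/2$. Put $\bar f=s^{-1}\sum_{i\ge1}f_i$. Choose also $f_0\in\{\pm f_\theta\}$, as a function of $X$ and the target's data, with $\xi_1(f_0)\ge H/2$.

For $B\ge B_0$, the following statements hold together, except with probability $1/2600$.

1. All the points $X+y_i$ lie in $\mathbb B$, and at least $B/2$ agents have type 0. Indeed, $|X|$ has the Gamma$(N-1)$ law, so $\mathbb P(|X|>2N+2L)\le e^{-L}$. The count of types follows from Hoeffding's inequality.
2. Both $s^{-1}\sum_{i,j\ge1,\,i\ne j}|\langle f_i,y_j\rangle|$ and $\sum_j|\langle f_0,y_j\rangle|$ are at most $C\sigma$. By independence, each has mean at most $s\tau\sigma\le C\sigma$, and Markov's inequality applies.
3. $|\xi_k(\bar f)|\le C\sigma\sqrt{\log B}$ for all $k$, and $|\xi_k(f_0)|\le C\sigma\sqrt{\log B}$ for all $k\ge2$. Given the instance, these functions are independent of the samples concerned. They have variance at most $3\sigma^2/2$ and are bounded by $\sigma/\sqrt p$, so Bernstein's inequality applies.
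4. $H\ge W_n(P)/8-C\sigma$, by (2) and Chebyshev's inequality.

By statement 1, every $f$ in the convex hull of $\{\pm f_\theta\}$ satisfies
$$\sqrt n\,\mathrm{err}(\widehat\omega)\ge\sum_k\widehat\omega_k\big(\xi_k(f)+\langle f,y_{T_k}\rangle\big).$$
Taking $f=\bar f$ and then $f=f_0$ yields
$$\sqrt n\,\mathrm{err}(\widehat\omega)\ge\max\Big\{\frac{\Omega\rho}{2s},\ \frac{\widehat\omega_1W_n(P)}{16}\Big\}-C\sigma\sqrt{\log B}.$$
On the event in (1), either $\widehat\omega_1\ge1/2$ or $\Omega\ge1/2404$. Moreover $\rho/s\ge c\gamma(P)/(\sqrt L\log^2B)$. So the second bound of the theorem holds, together with statement 1, with probability at least $1/2600$. By averaging, it holds with that probability for some fixed instance satisfying statement 1.

**The bound $c\sigma$.** Choose $\theta$ with $|f_\theta|\ge\sigma/2$, and let $x=f_\theta/(2|f_\theta|)$. Split agents $2,\dots,B$ as evenly as possible between $P$ and $P_x$, and give the target one of these two distributions. In both cases, at least $B/2$ agents have the target's distribution.

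The $\chi^2$ divergence between the two cases is at most $e^{1/4}-1$, so their total variation distance is below $1/3$. The two values of $\mathcal R_1(\theta)$ differ by at least $\sigma/(4\sqrt n)$. In one of the cases, therefore, $\mathrm{err}(\widehat\omega)\ge\sigma/(8\sqrt n)$ with probability at least $1/3$.

We keep whichever construction gives the larger bound. ∎

### A.3 Proof of Theorem 5.1

We use three standard facts. The first two are the Gaussian comparison inequalities of Gordon (1985, 1988), combined with Gaussian concentration. The third is the Hilbert-space Bernstein inequality of Pinelis and Sakhanenko (1986). Let $w(T)=\mathbb E\sup_{y\in T}\langle g,y\rangle$ denote Gaussian width.

- **(F1)** For a set $T$ of unit vectors, $\inf_{y\in T}|Gy|\ge\sqrt{D-1}-w(T)-t$ with probability at least $1-e^{-t^2/2}$.
- **(F2)** For trace-class $F\succeq0$, $\|GF^{1/2}\|\le\sqrt{\operatorname{tr}F}+\|F\|^{1/2}(\sqrt D+t)$ with probability at least $1-e^{-t^2/2}$.
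- **(F3)** The mean of $n$ i.i.d. Hilbert-valued variables with $\mathbb Ee^{|X|/K}\le e^2$ is within $CK(\sqrt{t/n}+t/n)$ of its expectation, with probability at least $1-2e^{-t}$.

Below, "w.h.p." means with probability at least $1-\alpha/20$, after a union bound over agents where needed. We use fewer than 20 such events. The constant $C_0$ is chosen last.

Let $\Pi$ be the spectral projection of $\Sigma_1$ onto the eigenvalues above $100/D$. Its rank is at most $D/100$. Define
$$M_k=G\Sigma_kG^*,\qquad A_0=(M_1+I)^{-1/2},\qquad a(v)=|A_0Gv|,$$
and put $v_k=\sqrt n(\widehat\mu_k-\mu_1)$ and $v_\omega=\sum_k\omega_kv_k$. The next lemma shows that weights cannot overfit the projection.

**Lemma A.5.** W.h.p., for all $\omega\in\mathcal S_B$,
$$\sqrt n\,\mathrm{err}(\omega)\le C\Big(\sigma(P_1)+\frac R{\sqrt D}\Big)\Big(a(v_\omega)+\sqrt{u/D}\,\sum_k\omega_ka(v_k)\Big).$$

*Proof.* Condition on the data, and let
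$$\mathcal K=\{\Pi^\perp\Sigma_1^{1/2}x:|x|\le1\}+(2u)^{-1/2}\operatorname{conv}\{\pm\Pi^\perp v_k/|\Pi^\perp v_k|:k\le B\},$$
with the convention $0/0=0$. This set has width at most 2. So the set $T$ of unit vectors $y$ with $\Pi^\perp y\in(\sqrt D/16)\mathcal K$ has width at most $\sqrt D/10+\sqrt D/8$. By (F1), w.h.p. $|Gy|\ge\sqrt D/2$ on $T$.

The ridge regression identity reads
$$a(v)^2=\min_x\big\{|x|^2+|G(v-\Sigma_1^{1/2}x)|^2\big\}.$$
We can thus write $v_\omega=\Sigma_1^{1/2}x+y$ with $|x|\le a(v_\omega)$ and $|Gy|\le a(v_\omega)$. Then $\Pi^\perp y\in\beta\mathcal K$, where $\beta=|x|+\sqrt{2u}\sum_k\omega_k|\Pi^\perp v_k|$.

Either $\sqrt D|y|\le16\beta$, or $y/|y|\in T$ and then $\sqrt D|y|\le2|Gy|$. In both cases,
$$\sqrt D\,|y|\le C\Big(a(v_\omega)+\sqrt u\sum_k\omega_k|\Pi^\perp v_k|\Big).\tag{3}$$

First take $\omega$ concentrated on $k$. Then
$$|\Pi^\perp v_k|\le|y|+10|x|/\sqrt D\le CD^{-1/2}\big(a(v_k)+\sqrt u\,|\Pi^\perp v_k|\big).$$
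Since $D\ge C_0u$, this gives $|\Pi^\perp v_k|\le Ca(v_k)/\sqrt D$. Substitute this into (3) for general $\omega$. The lemma follows because $|\Sigma_1^{1/2}h_\theta|^2=\mathrm{Var}_{P_1}(\ell_\theta)$, so that
$$\sqrt n\,\mathrm{err}(\omega)=\sup_\theta|\langle h_\theta,v_\omega\rangle|\le\sigma(P_1)|x|+R|y|.\qquad∎$$

**Step 1: the projected features.** For each $z$, $\mathbb E_Ge^{|\psi(z)|^2/4}\le2^{D/2}$. By Markov's inequality and Gaussian concentration, w.h.p. every $k\in V$ satisfies
$$\mathbb E_{P_k}e^{|\psi|^2/4}\le e^D,\qquad|G(\mu_k-\mu_1)|\le2\sqrt D\,\Delta_V.\tag{4}$$

Next, for $k\in V$,
$$\Sigma_k\preceq2\Pi\Sigma_k\Pi+2\Pi^\perp\Sigma_k\Pi^\perp\preceq4\Sigma_1+F_k,\qquad F_k=2\Pi/D+2\Pi^\perp\Sigma_k\Pi^\perp .$$
Here $\operatorname{tr}F_k\le3$ and $\|F_k\|\le402/D$. By (F2), w.h.p. $M_k\preceq4M_1+CI$ for all $k\in V$. Fix $G$ with these properties.

By (4) and Jensen's inequality, $\mathbb E_{P_k}|\psi|^2\le4D$ and $\mathbb E_{P_k}e^{|\psi|^2/(4D)}\le e$. Apply (F3) in the Hilbert–Schmidt norm with $K=4D$. Since $n\ge C_0D^2u$, w.h.p. $\|\widehat M-M_1\|\le1/2$. In that case $|Ay|$ and $|A_0y|$ agree within a factor $\sqrt2$ for all $y$, and $\|A^{-1}\|\le C\sqrt D$.

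**Step 2: the noise.** Let $k\in V$, $\bar\psi=\psi-\mathbb E_{P_k}\psi$ and $|\lambda|\le1/(8\sqrt D)$. We use $e^t\le1+t+t^2e^{|t|}/2$ and split according to the size of $\psi$.

- Where $|\psi|\le4\sqrt D$, we have $|\langle\lambda,\bar\psi\rangle|\le1$.
- Elsewhere, $|\bar\psi|^2e^{|\lambda||\bar\psi|}\le Ce^{|\psi|^2/4-2D}$, whose expectation is at most $Ce^{-D}\le1$.

Hence $\mathbb E_{P_k}e^{\langle\lambda,\bar\psi\rangle}\le\exp(2\lambda^\top(M_k+I)\lambda)$.

Define
$$t^\circ=\sqrt nAG\mu_1,\qquad\zeta_k=A(Y_k-\sqrt nG\mu_k)\ \ (k\in V\setminus\{1\}),\qquad\zeta''=AY''-t^\circ .$$
Given the target's first half, these noise vectors are independent. Each of them satisfies
$$\mathbb Ee^{\langle\lambda,\zeta\rangle}\le e^{C_2|\lambda|^2}\qquad\text{for }|\lambda|\le\sqrt{n/D}/16,\tag{5}$$
with $C_2$ absolute. For large $C_0$, this range covers any prescribed multiple of $\sqrt D$.

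Apply Chernoff's bound on a $1/2$-net of the sphere, of size $5^D$. The mean of any fixed $j$ of these vectors then has norm at most $C\sqrt{D/j}$, except with probability $e^{-D}$. The same argument with $A_0$ in place of $A$ shows that $|AY'-t^\circ|\le C\sqrt D$ w.h.p. From now on we condition on the checksum and on a first half with these properties.

**Step 3: decoding.** Over the draw of $\chi$, a wrong grid point passes the check with probability $2^{-D}$. So w.h.p. every accepted agent has $U_k=A\widetilde Y_k$, and hence $|U_k-AY_k|\le1$. Since $AGv_k=AY_k-t^\circ$, the acceptance rule and Step 2 give
$$|U_k-t^\circ|\le C\sqrt D\quad\text{and}\quad a(v_k)\le C\sqrt D\qquad\text{for }k=1\text{ and all accepted }k.\tag{6}$$
By Lemma A.5, it remains to prove that
$$\Big|\sum_k\widehat\omega_kU_k-t^\circ\Big|\le C\varepsilon,\qquad\text{where }\varepsilon=\sqrt{nD}\,\Delta_V+\sqrt{D/|V|}+\sqrt u.\tag{7}$$
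If $|V|\le2$ or $\Delta_V>n^{-1/2}$, then $\varepsilon\ge\sqrt{D/2}$, and (7) follows from (6). Assume otherwise.

By (4) and Step 2, w.h.p. every $k\in V\setminus\{1\}$ satisfies $|A(\widetilde Y_k-Y')|\le C_1\sqrt D$. This inequality fixes $C_1$. It implies $|\widetilde Y_k-Y'|\le CD$, which is less than half the period $D^{3/2}$ of the residues. All these agents are therefore decoded correctly and accepted. They satisfy
$$U_k=t^\circ+\zeta_k+e_k,\qquad|e_k|\le\beta:=1+2\sqrt{nD}\,\Delta_V .$$

**Step 4: one candidate is accurate.** Set $\eta=1/(16C_2)$. For $k\in V\setminus\{1\}$, let
$$I_k=\int\exp\big(-\tfrac\eta4|t-t^\circ|^2+2\eta\langle\zeta_k,t-t^\circ\rangle\big)\,\pi_k(dt).$$
The measure $\pi_k$ depends only on earlier agents and has mass at most $(1+1/B)^B\le3$. By the acceptance rule, it is supported within $C\sqrt D$ of $t^\circ$. So (5) gives $\mathbb EI_k\le3$, and w.h.p. $I_k\le e^{Cu}$ for all these $k$.

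Let $S$ consist of the first $\lfloor(|V|-1)/2\rfloor$ elements of $V\setminus\{1\}$, and let $T$ consist of the others. Then $|T|\ge|S|\ge|V|/4$. By Step 2, w.h.p. both $\bar U_S$ and $\bar U_T$ are within $C\varepsilon$ of $t^\circ$.

For $k\in T$, put
$$r_k(t)=|U_k-t|^2-|U_k-t^\circ|^2,\qquad Z_k=\int e^{-\eta r_k}\,d\pi_k .$$
Since $2\beta|x|\le4\beta^2+|x|^2/4$, we have
$$Z_k\int e^{\eta|t-t^\circ|^2/2}\,\pi_k^+(dt)\le e^{4\eta\beta^2}I_k .$$
Jensen's inequality then gives
$$\tfrac\eta2|t_k-t^\circ|^2\le-\log Z_k+4\eta\beta^2+Cu.\tag{8}$$

Now follow the mass of the atom $\bar U_S$ along $T$. At the first $k\in T$, its mass under $\pi_k$ is at least $B^{-|S|}$. Passing from $\pi_k$ to $\pi_k^+$ multiplies this mass by $e^{-\eta r_k(\bar U_S)}/Z_k$. For the next element $k'$ of $T$, we have $\pi_{k'}\ge\pi_k^+/B$. The final mass is at most 1, so
$$\frac1{|T|}\sum_{k\in T}(-\log Z_k)\le2\log B+\frac\eta{|T|}\sum_{k\in T}r_k(\bar U_S)\le2\log B+\eta|\bar U_T-\bar U_S|^2 .$$
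The last step uses that the average of $r_k(\bar U_S)$ equals $|\bar U_T-\bar U_S|^2-|\bar U_T-t^\circ|^2$. Together with (8), this shows that some $k^*\in T$ has $|t_{k^*}-t^\circ|\le C\varepsilon$.

**Step 5: selection and weights.** The candidates are independent of $\zeta''$. By (5), w.h.p. $|\langle\zeta'',t_k-t^\circ\rangle|\le C\sqrt u\,|t_k-t^\circ|$ for all of them. Expanding $|\widehat t-AY''|^2\le|t_{k^*}-AY''|^2$ gives
$$|\widehat t-t^\circ|^2\le|t_{k^*}-t^\circ|^2+C\sqrt u\,\big(|\widehat t-t^\circ|+|t_{k^*}-t^\circ|\big).$$
Hence $|\widehat t-t^\circ|\le C\varepsilon$. Uniform weights on $S$ are feasible in the last step of the algorithm, so
$$\Big|\sum_k\widehat\omega_kU_k-t^\circ\Big|\le|\bar U_S-t^\circ|+2|\widehat t-t^\circ|\le C\varepsilon.$$
This is (7). The message length is $D\lceil2\log_2D\rceil+D\le3D\log_2D$. ∎

**Proof of Remark 5.2.** Steps 1 to 3 of the proof are unchanged. Comparing with uniform weights on $S$ gives
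$$\Big|\sum_k\widehat\omega_kU_k-t^\circ\Big|^2\le|\bar U_S-t^\circ|^2+4\max_{k\text{ accepted}}|\langle\zeta'',U_k-t^\circ\rangle|.$$
By (5) and (6), the maximum is at most $C\sqrt{Du}$ w.h.p. So (7) holds with $(Du)^{1/4}$ in place of $\sqrt u$. ∎

### A.4 Proof of Theorem 4.1 and Corollary 4.3

**Upper bound.** Our normalization provides a two-point distribution $Q_0$ with $\sigma(Q_0)\ge1/4$, so $W\ge c$. By Lemma 2.2(b) and McDiarmid's inequality, local training has $\sqrt n\,\mathrm{err}\le CW\sqrt{\log B}$ with probability at least $1-1/B$.

If $\gamma<\infty$, run Algorithm 1 with an optimal kernel, $\alpha=1/B$ and
$$D=\min\big\{\lfloor b/(3\log_2B)\rfloor,\ \lceil\gamma^2+C_0u\rceil\big\}.$$
Then $C_0u\le D\le m\le B$, and the messages have at most $b$ bits. Apply Theorem 5.1 with $V=\{k:P_k=P_1\}$ and $\sigma(P_1)\le1$. For large $n$ it gives
$$\sqrt n\,\mathrm{err}(\widehat\omega)\le C(1+\gamma/\sqrt D)\sqrt{\log B}\le C(1+\gamma/\sqrt b)\log B.$$

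**Lower bound.** For finitely supported $Q_1$ and $Q_2$, apply Theorem 4.2 to $P=(Q_0+Q_1+Q_2)/3$. For $B\ge B_0$, its probability $c$ exceeds $1/B$. Let $n\to\infty$, and then take suprema over $Q_1$ and $Q_2$. Lemma 2.2 gives, for every $b$ and every $m\le B/2$,
$$\liminf_{n}\sqrt n\,\mathcal E_n(b,m)\ge\max\{c,\ c\Xi-C\sqrt{\log B}\},\qquad\Xi=\min\Big\{W,\frac{\gamma}{\sqrt L\log^2B}\Big\}.\tag{9}$$
The maximum is at least a constant times $1+\Xi/\sqrt{\log B}$. Since $L\le2b$ under the assumptions of Theorem 4.1, that theorem follows.

**Interaction.** Consider a blackboard protocol of length $T$. Each agent $k\ge2$ can send, for every possible partial transcript, the bit it would write next. The target can then simulate the whole protocol. Hence $\mathcal E_n^{\rm int}(T,m)\ge\mathcal E_n(2^{T+1},m)$. When $\gamma=\infty$, we have $\Xi=W$ in (9) for every $b$, which proves Corollary 4.3. ∎
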